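\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Simple Guarantees for Doubly Stochastic Gradients\\ via a Change of Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly stochastic gradient descent looks harder to analyze than ordinary stochastic gradient descent, because its iterates leave the reproducing kernel Hilbert space. Does the difficulty come from the algorithm, or from the norm in which it is studied? We give a short proof of the main theorems of Dai et al.\ (2014) by measuring the error in a weaker Hilbert norm. In this norm the random features are bounded and the mean update still points toward the optimum. A single induction then gives convergence in expectation, convergence with high probability and the generalization bound. It needs no auxiliary sequence of functions and quotes no concentration inequality. Our bounds imply the original ones with their stated constants. They also remove all factors of $\ln t$ and reduce the dependence on the condition number from quadratic to linear.
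\end{abstract}

\section{Introduction}

The doubly stochastic gradient method of Dai, Xie, He, Liang, Raj, Balcan and Song~\cite{Dai14} trains a kernel machine with one random data point and one fresh random feature per step. Their main theorems say that after $t$ steps the squared error at any point is $O(1/t)$ in expectation, and $O(\ln(t/\delta)\ln^2(t)/t)$ with probability $1-\delta$. The algorithm takes a few lines, while the proofs take several pages. Does the second source of randomness really call for so much extra work?

The obstacle is that a random feature need not belong to the reproducing kernel Hilbert space (RKHS) $\Hcal$. The usual potential $\|f_t-f_*\|_\Hcal^2$, the squared distance from the iterate to the optimum, may therefore be infinite.

The standard approach, introduced in~\cite{Dai14}, follows $f_t$ with a second sequence $h_t\in\Hcal$ and bounds $f_t-h_t$ and $h_t-f_*$ separately. Later analyses of variants of the algorithm keep this decomposition (e.g.,~\cite{LiPoc16,WuHuGu21}). Its drawback is that $h_t$ is driven by derivatives evaluated at $f_t$. Its gradients are thus biased, and the first error feeds into a nonlinear recursion for the second. The high probability bound in~\cite{Dai14} requires another such recursion, a Freedman-type inequality from~\cite{RakShaSri12} and a union bound over time.

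A second approach, due to Lin and Rosasco~\cite{LinRos17}, works directly in $L_2$ and expands the error in products of integral operators. It gives refined bounds in expectation, but it relies on the update being affine, and so on the square loss.

A third line of work simplifies the general theory. Harvey, Liaw, Plan and Randhawa~\cite{HarLiaPlaRan19} obtain sharp tails for strongly convex stochastic gradient descent by a recursion on moment generating functions. They assume unbiased gradients of bounded norm. In $\Hcal$, the gradients of $h_t$ lack the first property and those of $f_t$ lack the second. Chandak~\cite{Cha26} gives an elementary treatment of contractive stochastic approximation in finite dimensions. It again uses auxiliary iterates, with separate inductions for the mean and the tail.

We keep a single sequence and change the norm. The proof rests on two observations.
\begin{itemize}
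\item[(i)] Let $K$ be the integral operator of the kernel. In the inner product defined by $(I+K)^{-1}$, every bounded function has finite norm, and the reproducing property holds up to a residual. For a smooth convex loss, this residual costs only a fixed fraction of the strong convexity.
\item[(ii)] The hyperbolic cosine of a Hilbert norm obeys a one-step inequality that tolerates this loss, and it controls both the second moment and the tail.
\end{itemize}
The resulting analysis has the following features.\\[-2mm]

\noindent{\bf Simplicity.} It consists of three short lemmas and one induction, all proved in full.\\[-2mm]

\noindent{\bf Full strength.} It uses the assumptions and step sizes of~\cite{Dai14} and recovers Theorems 4--6 of that paper with their constants. The only change is that a condition on $t$, stated there for Theorem 5, is also imposed in Theorem 4. An example shows that Theorem 4 is false without some such condition.\\[-2mm]

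\noindent{\bf Sharper guarantees.} The high probability bound becomes $O(\ln(1/\delta)/t)$, and the squared error is linear in the condition number.\\[-2mm]

The ingredients have precedents. The resolvent of $K$ is a standard tool for random features~\cite{Bach17,RudRos17}. Our squared norm is the Moreau envelope in $L_2$ of the squared RKHS norm. Such envelopes serve as Lyapunov functions in~\cite{CheMagShaSha20}, and an enlarged RKHS is used in~\cite{YasNitSuz21} to compare exact and random feature minimizers. The residual is absorbed by the classical three-point inequality for co-coercive maps (cf.~\cite{ZhuMar96}). The $\cosh$ potential is that of Pinelis~\cite{Pin94}, we bound it by Hoeffding's chord argument~\cite{Hoe63}, and induction on a generating function follows~\cite{HarLiaPlaRan19}. What is new, to our knowledge, is the use of this norm to remove the two-sequence decomposition.

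We next recall the algorithm, state the guarantees and compare them with the original ones. The complete proof is in Appendix~\ref{app:rate}.

\section{Doubly Stochastic Functional Gradients}

Let $\phi_\omega(x)$ be a jointly measurable real random feature on $\Xcal$, with $\omega\sim\PP(\omega)$. Let $\Hcal$ be the RKHS of the kernel $k(x,x')=\EE_\omega[\phi_\omega(x)\phi_\omega(x')]$. For data $(x,y)\sim\PP(x,y)$, a loss $\ell(u,y)$ convex in $u$ and a parameter $\nu>0$, the problem is
\begin{equation}\label{eq:primal}
\min_{f\in\Hcal}\ R_{true}(f)+\frac\nu2\|f\|_\Hcal^2,
\qquad R_{true}(f)=\EE_{(x,y)}[\ell(f(x),y)].
\end{equation}
Write $\ell'$ for the derivative in $u$. The algorithm of~\cite{Dai14} starts at $f_1=0$. At step $t$ it draws $(x_t,y_t)$ and $\omega_t$, independently of each other and of the past, and sets
\begin{equation}\label{eq:update}
f_{t+1}=(1-\gamma_t\nu)f_t-\gamma_t\zeta_t,
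\qquad \zeta_t(\cdot)=\ell'(f_t(x_t),y_t)\,\phi_{\omega_t}(x_t)\,\phi_{\omega_t}(\cdot).
\end{equation}

We write $\rho$ for the law of $x$, and $\EE_t$ for expectation given the first $t-1$ steps. For a measure $\pi$ on $\Xcal$, the inner product and norm of $L_2(\pi)$ are $\inner\cdot\cdot_\pi$ and $\|\cdot\|_\pi$. When $\pi$ is the point mass at $x$ we have $\|f\|_\pi=|f(x)|$, so a bound for every probability measure $\pi$ includes the pointwise bound.

\section{Theoretical Guarantees}\label{sec:analysis}

The assumptions are those of~\cite{Dai14}, with positive constants $L,M,\kappa,\phi$.
\begin{enumerate}[noitemsep,label=\Alph*.]
\item Problem~\eqref{eq:primal} has a minimizer $f_*$.
\item Both $\ell(u,y)$ and $\ell'(u,y)$ are $L$-Lipschitz in $u$.
\item Along the trajectory, $|\ell'(f_t(x_t),y_t)|\le M$ almost surely for every $t$.
\item For all $x,x',\omega$, we have $k(x,x')\le\kappa$ and $|\phi_\omega(x)\phi_\omega(x')|\le\phi$.
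\end{enumerate}
The step size is $\gamma_t=\theta/t$ throughout. We put
\[
C=2(\kappa+\phi)M\theta,\qquad r=\frac{\kappa L}{\nu},\qquad \sigma^2=\frac{15}{32}\,C^2(1+8r).
\]
Here $C$ is the constant of the same name in~\cite{Dai14}, and $r$ plays the role of the condition number.

\begin{theorem}[Convergence in expectation]\label{thm:exp}
Let $\theta\nu\in(1,2)\cup\ZZ_+$ and $t\ge\lfloor\theta\nu\rfloor$. For any probability measure $\pi$ on $\Xcal$,
\[
\EE\|f_{t+1}-f_*\|_\pi^2\le\frac{\sigma^2}{t}.
\]
\end{theorem}

\begin{theorem}[Convergence with high probability]\label{thm:prob}
Under the same conditions, for any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|f_{t+1}-f_*\|_\pi^2\le\frac{2\sigma^2\ln(2/\delta)}{t}.
\]
\end{theorem}

\noindent{\bf Outline of the proof.}
The error $e_t=f_t-f_*$ satisfies $e_{t+1}=(1-\gamma_t\nu)e_t-\gamma_tg_t$, where $g_t=\zeta_t+\nu f_*$ is a bounded function. Appendix~\ref{app:rate} defines a Hilbert norm that dominates a multiple of $\|\cdot\|_\pi$ and in which, for a constant $b$,
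\[
\|\gamma_tg_t\|\le b/t\qquad\text{and}\qquad \EE_t\inner{e_t}{g_t}\ge-\tfrac\nu8\|e_t\|^2 .
\]
For $t>\theta\nu$ and $s>0$, these two facts give
\[
\EE_t\cosh(s\|e_{t+1}\|)\le
\underbrace{\exp\big(s^2b^2/(2t^2)\big)}_{\text{both sources of noise}}\;
\underbrace{\cosh\big(s(1-\tfrac78\gamma_t\nu)\|e_t\|\big)}_{\text{contraction}} .
\]
Induction yields $\EE\cosh(s\|e_{t+1}\|_\pi)\le\exp(s^2\sigma^2/(2t))$, which contains both theorems.

\begin{theorem}[Generalization bound]\label{thm:risk}
Under the same conditions, with probability at least $1-\delta$,
\[
R_{true}(f_{t+1})-R_{true}(f_*)\le L\sigma\sqrt{\frac{2\ln(2/\delta)}{t}}.
\]
\end{theorem}
\begin{proof}
As in~\cite{Dai14}, the left side is at most $L\,\EE_x|f_{t+1}(x)-f_*(x)|\le L\|f_{t+1}-f_*\|_\rho$. Apply Theorem~\ref{thm:prob} with $\pi=\rho$.
\end{proof}

\noindent{\bf Remarks.} The condition $t\ge\lfloor\theta\nu\rfloor$ excludes nothing when $1\le\theta\nu<2$. For integer $\theta\nu$ it is the condition $t\ge\theta\nu$ of~\cite[Theorem 5]{Dai14}. The Lipschitz continuity of $\ell$ itself is needed only for the generalization bound.

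\section{Comparison with the Original Analysis}

The bounds of~\cite{Dai14} are expressed through the constants
\begin{align*}
Q_1&=\max\Big\{\|f_*\|_\Hcal,\ \frac{Q_0+\sqrt{Q_0^2+(2\theta\nu-1)(1+\theta\nu)^2\theta^2\kappa M^2}}{2\theta\nu-1}\Big\},\\
Q_2&=\max\Big\{\|f_*\|_\Hcal,\ Q_0'+\sqrt{(Q_0')^2+\kappa M^2(1+\theta\nu)^2(\theta^2+16\theta/\nu)}\Big\},
\end{align*}
where $Q_0=2\sqrt{2\kappa}\,(\kappa+\phi)LM\theta^2$ and $Q_0'=4\sqrt{2\kappa}\,M\theta\,(8+(\kappa+\phi)\theta L)$. Appendix~\ref{app:constants} checks that our theorems imply them.

\begin{corollary}[Theorems 4--6 of~\cite{Dai14}]\label{cor:original}
Let $\theta$, $t$ and $\pi$ be as in Theorem~\ref{thm:exp}. Then
\begin{equation}\label{eq:old1}
\EE\|f_{t+1}-f_*\|_\pi^2\le\frac{2C^2+2\kappa Q_1^2}{t}.
\end{equation}
If $\theta\nu\in\ZZ_+$, each of the following holds with probability at least $1-3\delta$:
\begin{align}
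\|f_{t+1}-f_*\|_\pi^2&\le\frac{C^2\ln(2/\delta)+2\kappa Q_2^2\ln(2t/\delta)\ln^2t}{t},\label{eq:old2}\\
R_{true}(f_{t+1})-R_{true}(f_*)&\le\frac{L\big(C\sqrt{\ln(8\sqrt e\,t/\delta)}+\sqrt{2\kappa}\,Q_2\sqrt{\ln(2t/\delta)}\,\ln t\big)}{\sqrt t}.\label{eq:old3}
\end{align}
\end{corollary}

In~\cite{Dai14}, the pointwise form of~\eqref{eq:old1} is stated with no condition on $t$. Some condition is necessary, because the first steps overshoot when $\theta\nu$ is large. Take $\Xcal$ to be a single point, $\phi_\omega\equiv1$, $\ell(u,y)=u$, $\theta=1$ and $\nu=20$. Assumptions A--D hold with $L=M=\kappa=\phi=1$, and $f_*=-0.05$, $f_2=-1$, $f_3=8.5$. At $t=2$ the left side of~\eqref{eq:old1} exceeds $73$. The right side is below $32$, since $C=4$ and $Q_1<4$.

Table~\ref{table:compare} lists what each proof uses and what it gives.

\begin{table}[ht]
\centering
\caption{Comparison of the two analyses}\label{table:compare}
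\medskip
\begin{tabular}{l|c|c}
\hline
 & Dai et al.~\cite{Dai14} & This paper\\
\hline
Sequences tracked & $f_t-h_t$ and $h_t-f_*$ & $f_t-f_*$\\
Estimates on products of step sizes & yes & none\\
Concentration inequalities quoted & Azuma, Freedman-type & none\\
Union bound over time & yes & none\\
Recursions solved & two, nonlinear & one, linear in the exponent\\
Tail bound in $L_2(\rho)$ & separate argument & the case $\pi=\rho$\\
\hline
Logarithmic factor in the tail bound & $\ln(2t/\delta)\ln^2t$ & $\ln(2/\delta)$\\
Dependence of the squared error on $r$ & $C^2r^2$ & $C^2r$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

In the RKHS norm the mean gradient is monotone, but the noise may be infinite. In the $L_2$ norm the noise is bounded, but for a general loss the mean gradient need not be monotone. The norm defined by $(I+K)^{-1}$ keeps enough of both properties that random data and random features can be treated as one source of noise.

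Like the proof in~\cite{Dai14}, ours needs a Lipschitz derivative, so it does not cover the hinge loss. Smoothness is what absorbs the residual in Lemma~\ref{lem:drift}. Also, the norm depends on the test measure $\pi$. The bounds hold at each fixed point, and we make no claim about the supremum of the error over $\Xcal$.

\clearpage
\begin{center}{\Large Appendix}\end{center}
\appendix

\section{Convergence Rate}\label{app:rate}

Put $e_t=f_t-f_*$ and $g_t=\zeta_t+\nu f_*$. These are bounded functions, and~\eqref{eq:update} reads
\begin{equation}\label{eq:error}
e_{t+1}=(1-\gamma_t\nu)e_t-\gamma_tg_t .
\end{equation}
Differentiating~\eqref{eq:primal} at $f_*$ in the direction $k(x',\cdot)$ gives
\begin{equation}\label{eq:opt}
\nu f_*(x')=-\EE_{(x,y)}[\ell'(f_*(x),y)\,k(x,x')]\qquad\text{for every }x'\in\Xcal .
\end{equation}
We may differentiate under the expectation because $|\ell'(u,y)|\le M+L|u|$ almost surely, by Assumption B and Assumption C at $t=1$.

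\subsection{Change of norm}

Fix $\pi$, and define a finite measure $\mu$ and a bounded self-adjoint operator $K$ on $L_2(\mu)$ by
\[
\mu=\frac{2L}{\nu}\,\rho+\frac1{4\kappa}\,\pi,\qquad
(Kv)(x)=\inner{v}{k(x,\cdot)}_\mu=\EE_\omega\big[\inner{v}{\phi_\omega}_\mu\,\phi_\omega(x)\big].
\]
Then $\inner v{Kv}_\mu=\EE_\omega[\inner v{\phi_\omega}_\mu^2]\ge0$, and Cauchy--Schwarz gives $(Kv)(x)^2\le\kappa\inner v{Kv}_\mu$. In particular $I+K$ is positive and invertible. From now on, inner products and norms without a subscript mean
\[
\inner fg=\inner{(I+K)^{-1}f}{g}_\mu,\qquad \|f\|^2=\inner ff .
\]
Every $f\in L_2(\mu)$ can be written as $f=v+Kv$ with $v=(I+K)^{-1}f$, and then
\begin{equation}\label{eq:norm}
\|f\|^2=\|v\|_\mu^2+\inner v{Kv}_\mu .
\end{equation}

\begin{lemma}\label{lem:norm}
For $f\in L_2(\mu)$ we have $\|f\|\le\|f\|_\mu$ and $\|f\|_\pi\le\sqrt{5\kappa}\,\|f\|$.
\end{lemma}
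\begin{proof}
The first bound holds because $(I+K)^{-1}\preceq I$. For the second, Cauchy--Schwarz and~\eqref{eq:norm} give
\[
\|f\|_\pi\le\|v\|_\pi+\|Kv\|_\pi\le2\sqrt\kappa\,\|v\|_\mu+\sqrt{\kappa\inner v{Kv}_\mu}\le\sqrt{5\kappa}\,\|f\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:drift}
For every $t\ge1$ we have $\EE_t\inner{e_t}{g_t}\ge-\frac\nu8\|e_t\|^2$.
\end{lemma}
\begin{proof}
Write $e_t=v+Kv$ and $d=\ell'(f_t(x),y)-\ell'(f_*(x),y)$. Since $\ell'$ is nondecreasing and $L$-Lipschitz, $d\,e_t(x)\ge d^2/L$. By~\eqref{eq:opt}, $\EE_tg_t=\EE_{(x,y)}[d\,k(x,\cdot)]$. Also $\inner{e_t}{k(x,\cdot)}=(Kv)(x)=e_t(x)-v(x)$ for $\rho$-almost every $x$. By Fubini's theorem and completing the square,
\[
\EE_t\inner{e_t}{g_t}=\EE_{(x,y)}\big[d\,(e_t(x)-v(x))\big]
\ge\EE_{(x,y)}\Big[\frac{d^2}L-d\,v(x)\Big]\ge-\frac L4\|v\|_\rho^2 .
\]
Finally, $\|v\|_\rho^2\le\frac\nu{2L}\|v\|_\mu^2\le\frac\nu{2L}\|e_t\|^2$ by~\eqref{eq:norm}.
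\end{proof}

\subsection{Technical lemma for one step}

\begin{lemma}\label{lem:step}
Let $z$ be a fixed vector and $W$ a random vector in a real Hilbert space. Suppose that $\|W\|\le w$ and $\EE\inner zW\le c\|z\|$, with constants $w>0$ and $c\ge0$. Then
\[
\EE\cosh\|z+W\|\le \exp(w^2/2)\cosh(\|z\|+c).
\]
\end{lemma}
\begin{proof}
Let $p=\|z\|$ and $U=\inner zW/(pw)$, with $U=0$ if $p=0$. Then $|U|\le1$, $\EE U\le c/w$, and
\[
\|z+W\|^2\le p^2+w^2+2pwU=\tfrac{1+U}2(p+w)^2+\tfrac{1-U}2(p-w)^2 .
\]
The function $\cosh\sqrt u=\sum_n u^n/(2n)!$ is increasing and convex on $[0,\infty)$, so
\[
\cosh\|z+W\|\le\tfrac{1+U}2\cosh(p+w)+\tfrac{1-U}2\cosh(p-w)=\cosh p\cosh w+U\sinh p\sinh w .
\]
As $\sinh w\le w\cosh w$, the expectation is at most $(\cosh p+c\sinh p)\cosh w$. The first factor is at most $\cosh(p+c)$ by convexity, and the second is at most $\exp(w^2/2)$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:exp} and~\ref{thm:prob}}

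Suppose for now that
\begin{equation}\label{eq:M}
\EE_{(x,y)}|\ell'(f_*(x),y)|\le M .
\end{equation}
We show at the end that this is automatic. By~\eqref{eq:opt} and $|k|\le\kappa$ we get $\nu|f_*|\le\kappa M$ everywhere, and hence $\theta|g_t|\le\theta M(\phi+\kappa)=C/2$. Lemma~\ref{lem:norm} then gives $\|\gamma_tg_t\|\le b/t$, where $b=\frac C2\sqrt{\mu(\Xcal)}$. We claim that for all $t\ge t_0=\lfloor\theta\nu\rfloor$,
\begin{equation}\label{eq:claim}
\EE\cosh(s\|e_{t+1}\|)\le\exp\Big(\frac{3s^2b^2}{4t}\Big)\qquad\text{for every }s>0 .
\end{equation}

\noindent{\bf Base case.} If $\theta\nu$ is an integer, then $e_{t_0+1}=-\gamma_{t_0}g_{t_0}$ by~\eqref{eq:error}. Otherwise $t_0=1$ and $|e_2|=|\theta\zeta_1+f_*|\le\theta M\phi+\kappa M/\nu\le C/2$. In both cases $\|e_{t_0+1}\|\le b/t_0$, and~\eqref{eq:claim} follows from $\cosh u\le\exp(u^2/2)$.

\medskip
\noindent{\bf Induction step.} Let $t>t_0$, so that $t\ge2$ and $1/t\le\gamma_t\nu<1$. Condition on the first $t-1$ steps. By Lemma~\ref{lem:drift}, we may apply Lemma~\ref{lem:step} with
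\[
z=s(1-\gamma_t\nu)e_t,\qquad W=-s\gamma_tg_t,\qquad w=sb/t,\qquad c=\tfrac18s\gamma_t\nu\|e_t\| .
\]
Here $z+W=se_{t+1}$ and $\|z\|+c=s(1-\frac78\gamma_t\nu)\|e_t\|\le s(1-\frac7{8t})\|e_t\|$. Take expectations and use~\eqref{eq:claim} for $t-1$, with $s(1-\frac7{8t})$ in place of $s$:
\[
\EE\cosh(s\|e_{t+1}\|)\le\exp\Big(\frac{s^2b^2}{2t^2}+\frac{3s^2b^2}{4(t-1)}\Big(1-\frac7{8t}\Big)^2\Big)\le\exp\Big(\frac{3s^2b^2}{4t}\Big).
\]
The last inequality says $2(t-1)+3(t-\frac78)^2\le3t(t-1)$, that is, $t\ge\frac{19}{16}$. This proves~\eqref{eq:claim}.

\medskip
\noindent{\bf Mean and tail.} Let $Z=\|e_{t+1}\|_\pi$. Since $\kappa\mu(\Xcal)=2r+\frac14$, we have $\sigma^2=\frac{15}2\kappa b^2$. Lemma~\ref{lem:norm} and~\eqref{eq:claim} therefore give
\[
1+\frac{s^2}2\,\EE Z^2\le\EE\cosh(sZ)\le\exp\Big(\frac{s^2\sigma^2}{2t}\Big).
\]
Letting $s\to0$ yields $\EE Z^2\le\sigma^2/t$, which is Theorem~\ref{thm:exp}. For $u>0$, Markov's inequality with $s=tu/\sigma^2$ and $\cosh(su)\ge\frac12\exp(su)$ yields $\Pr(Z\ge u)\le2\exp(-tu^2/(2\sigma^2))$, which is Theorem~\ref{thm:prob}.

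\medskip
\noindent{\bf Condition~\eqref{eq:M} is automatic.} Its left side is finite, so~\eqref{eq:M} and Assumption C both hold with some larger constant in place of $M$. The argument above, with that constant and $\pi=\rho$, shows that $\EE\|e_t\|_\rho\to0$. Since $(x_t,y_t)$ is independent of $e_t$, Assumptions B and C give
\[
\EE|\ell'(f_*(x_t),y_t)|\le M+L\,\EE|e_t(x_t)|\le M+L\,\EE\|e_t\|_\rho .
\]
Letting $t\to\infty$ proves~\eqref{eq:M} for the original $M$. \qed

\section{Recovering the Original Constants}\label{app:constants}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
We have $Q_0=\sqrt{2\kappa}\,CL\theta$, $Q_1\ge Q_0/(\theta\nu)$ and $Q_2\ge2Q_0'\ge4Q_0$. As $\theta\nu\ge1$, it follows that
\[
2\kappa Q_1^2\ge4C^2r^2\qquad\text{and}\qquad2\kappa Q_2^2\ge64C^2r^2 .
\]
Theorem~\ref{thm:exp} now gives~\eqref{eq:old1}, because $\sigma^2\le C^2(1+4r)\le C^2(2+4r^2)$.

For~\eqref{eq:old2} we may assume $\delta<1/3$. If $t\ge8$, then $\ln^2t\ge4$, and $(16r-\frac14)^2\ge0$ gives
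\[
2\sigma^2\le C^2\big(\tfrac{15}{16}+8r\big)\le C^2(1+256r^2)\le C^2+2\kappa Q_2^2\ln^2t .
\]
So Theorem~\ref{thm:prob} implies~\eqref{eq:old2}. If $t\le7$, a deterministic bound suffices. By~\eqref{eq:error}, $e_{t+1}$ is a convex combination of the functions $-g_i/\nu$ with $\theta\nu\le i\le t$, each bounded by $C/2$. Hence $\|e_{t+1}\|_\pi^2\le C^2/4\le C^2\ln(2/\delta)/t$, since $\ln6>7/4$.

Finally, \eqref{eq:old3} follows from~\eqref{eq:old2} with $\pi=\rho$, from $R_{true}(f_{t+1})-R_{true}(f_*)\le L\|e_{t+1}\|_\rho$, and from the subadditivity of the square root.
\end{proof}

\end{document}
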